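# Escaping Saddle Points with Function Values: The Price of Confidence in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For a function with Lipschitz gradient and Hessian, accelerated zeroth-order methods find an $\epsilon$-approximate second-order stationary point in $\tilde{\mathcal O}(d\epsilon^{-7/4})$ queries with high probability. He et al. (2024) add an almost sure guarantee, which is asymptotic and has no query bound. We study the worst-case budget of exact function values needed to pass from high probability to probability one. We work on $\mathbb R^d$, with fixed smoothness constants and initial gap, and small $\epsilon$.

Probability one costs $\Theta(d^2\epsilon^{-3/2})$ queries when $d/\log d\gtrsim\epsilon^{-3/2}$. When $d/\log d\gtrsim\epsilon^{-2}$ and $L\gtrsim\log d$, failure probability $e^{-L}$ costs
$$\Omega\big(\min\{d\epsilon^{-1/4}L,\ d^{4/3}\epsilon^{-1/2}L^{2/3},\ d^2\epsilon^{-3/2}\}\big)$$
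queries. A new algorithm matches all three regimes within a factor $\mathcal O(\sqrt{\log d})$ once $L\gtrsim\epsilon^{-3/2}\log d$. The main tool is a lower bound on the probability that adaptive linear measurements overlook a negative eigenvalue.

## 1 Introduction

When an objective comes from a simulator or an experiment, an algorithm may see nothing but its values. We consider
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is nonconvex and has Lipschitz gradient and Hessian. The goal is an approximate second-order stationary point.

He et al. (2024) treat this problem on Riemannian manifolds with an accelerated algorithm that has two options. The first uses $\mathcal O(d\epsilon^{-7/4}\log^6(d/\delta\epsilon))$ function values and fails with probability at most $\delta$. The second addresses the gap between high probability and probability one. Its guarantee comes from the stable manifold theorem and carries no rate. For first-order stationary points there is no such gap, because their $\mathcal O(d\epsilon^{-7/4})$ bound is deterministic.

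This leads us to ask: *How small can the failure probability be under a given query budget, and which budget makes it zero?*

**Table 1.** Bounds for second-order stationarity, with $L=\log(1/\delta)$ and $\Psi(L)\asymp\min\{d\epsilon^{-1/4}L,\ d^{4/3}\epsilon^{-1/2}L^{2/3},\ d^2\epsilon^{-3/2}\}$.

| Result | Success probability | Function queries | Restriction |
|---|---|---|---|
| He et al. (2024) | $1-\delta$ | $\mathcal O(d\epsilon^{-7/4}\log^6(d/\delta\epsilon))$ | none |
| Finite-difference Newton methods | $1$ | $\mathcal O(d^2\epsilon^{-3/2})$ | none |
| Theorem 4.1 | $1$ | $\Omega(d^2\epsilon^{-3/2})$ | $d/\log d\gtrsim\epsilon^{-3/2}$ |
| Theorem 4.2 | $1-\delta$ | $\Omega(\Psi(L))$ | $d/\log d\gtrsim\epsilon^{-2}$, $L\gtrsim\log d$ |
| Theorem 4.3 | $1-\delta$ | $\Psi(L+\epsilon^{-3/2})\operatorname{polylog}(d/\epsilon)$ | none |

**Contributions.**

- We prove that probability one costs $\Theta(d^2\epsilon^{-3/2})$ queries in high dimension. Estimating a full Hessian at every step is then optimal, and neither acceleration nor Hessian reuse improves the order. In particular, the two guarantees of He et al. cannot be merged at their query budget.
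- We prove a lower bound for all failure probabilities below an inverse polynomial in $d$, again in high dimension. It grows like $L$, then like $L^{2/3}$, and then stays constant.
- We give an algorithm that matches this bound within $\mathcal O(\sqrt{\log d})$ when $L\gtrsim\epsilon^{-3/2}\log d$. It already reaches $\delta=\exp(-\epsilon^{-3/2})$ with $\tilde{\mathcal O}(d\epsilon^{-7/4})$ queries.

Related work is discussed in Appendix A.

## 2 Preliminaries: The oracle model

The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We assume $d\ge2$.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ has an $l$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.

With the retraction $x+s$, such a function satisfies the assumptions of He et al. Our lower bounds therefore apply to every algorithm for their Riemannian problem class.

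**Definition 2.1.** A point $x$ is an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

An algorithm chooses its queries and its output by Borel rules from a random seed and the earlier answers. Answers are exact real numbers. Query locations and computation are unrestricted.

**Definition 2.2.** $Q(\delta)$ is the least $Q$ for which some algorithm makes at most $Q$ queries in every run and, for every $f$ satisfying Assumption 2.1, returns an $\epsilon$-SOSP with probability at least $1-\delta$.

We write
$$\kappa=\frac{l}{\sqrt{\rho\epsilon}},\qquad T=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad L=\log\frac1\delta,\qquad\chi=\log(3dT),$$
$$\Psi(L)=\min\big\{d\sqrt\kappa\,L,\ \ d^{4/3}T^{1/3}L^{2/3},\ \ d^2T\big\}.$$
For fixed $l,\rho,\Delta$, the condition $C\le\kappa\le T$ holds for all small $\epsilon$.

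## 3 Zeroth-order Newton Algorithm with Rising Thresholds

In this section and Appendix E we rescale so that $\rho=1$ and $\epsilon=16$. There, $\kappa$ and $T$ denote the rescaled gradient Lipschitz constant and gap, which are $4$ and $64$ times the values above.

### 3.1 Review of the regularized Newton step

Let $g$ and $H$ be the gradient and Hessian at the current point $x$. To *move along* $u$ means to replace $x$ by the better of $x\pm u/\|u\|$.

A direction of curvature at most $-1$ gives a constant decrease of $f$. So does an approximate solution of $(H+2I)u=-g$ with $\|u\|>1$. If instead $\|u\|\le1$ and $H\succeq-3I$, then $x+u$ is an $\epsilon$-SOSP. This is the scheme of Royer et al. (2020).

Finite differences give $g$ or a product $Hv$ from $\mathcal O(d)$ values, and all of $H$ from $\mathcal O(d^2)$ values, to any prescribed accuracy.

### 3.2 The algorithm design

We precondition with a matrix $\bar H$ satisfying $\|H-\bar H\|\le\tau$, where $4\le\tau\le\kappa$. The *plain* variant takes $\bar H=0$ and $\tau=\kappa$. The *lazy* variant estimates the Hessian at the start and after every $\lfloor\tau/2\rfloor$ moves.

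All iterates share one pool of $N$ random tests for negative curvature. With a fixed curvature threshold, an eigenvalue near the threshold could drain the pool without any unlikely event occurring. We therefore raise the threshold each time the number of tests at the current point doubles. A late success then proves that about half of the earlier tests were unlucky.

Set
$$N=\lceil6T+4L/\chi\rceil,\quad \eta=1/\lceil\log_2N\rceil,\quad\alpha=\eta/(40\tau),\quad\zeta=(12dT)^{-2}.$$
With $\mathsf T_k$ the Chebyshev polynomial, define polynomials $r_k$ and $q_k$ by
$$r_k(z)=\frac{\mathsf T_k\big((1+\alpha-2z)/(1-\alpha)\big)}{\mathsf T_k\big((1+\alpha)/(1-\alpha)\big)}=1-zq_k(z).$$
Take the least $k$ with $|r_k|\le\zeta\sqrt\alpha$ on $[\alpha,1]$.

> **Subroutine 1: Filter$(\theta,w)$.** Let $P=\bar H+4\tau I$ and $M=P^{-1/2}(H+\theta I)P^{-1/2}$. Return $r=r_k(M)w$ and $q=q_k(M)w$.

> **Algorithm 1.** Start at $x=0$. After every move, return to Line 1.
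> 1. Refresh $\bar H$ if it is due. If $\lambda_{\min}(\bar H)\le-2\tau$, move along a bottom eigenvector of $\bar H$.
> 2. Run Filter$(2,-P^{-1/2}g/T)$ and set $u=TP^{-1/2}q$. If $\|r\|\ge2\zeta$, move along $P^{-1/2}r$. Otherwise, if $\|u\|>1$, move along $u$.
> 3. For $n=1,2,\dots$: if $N$ tests have been made in total, output $x+u$. Otherwise make a *test*: run Filter$(2+\eta\lfloor\log_2n\rfloor,w)$ with a fresh uniform unit vector $w$, and move along $P^{-1/2}r$ if $\|r\|\ge2\zeta$.

## 4 Complexity Analysis

The proofs are in Appendices C–E.

### 4.1 Probability one

**Theorem 4.1.** If $d,\kappa,T\ge C$, then
$$c\,d^2\min\{T,\ d/\log d\}\le Q(0)\le C\,d^2T.$$

**Remark 4.1.** The hard budget matters here. One can repeat a randomized method until a finite-difference Hessian confirms its output. That procedure never errs and has a small expected cost. Theorem 4.1 constrains its longest runs.

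### 4.2 From high probability to probability one

**Theorem 4.2.** Suppose that $C\le\kappa\le T$, $d\ge C\kappa T\log d$ and $0<\delta\le d^{-C}$. Then $Q(\delta)\ge c\,\Psi(L)$.

**Theorem 4.3.** Suppose that $1\le\kappa\le T$ and $0<\delta<1$. In every dimension,
$$Q(\delta)\le C\,\Psi\big(\sqrt\chi\,(L+T\chi)\big).$$

Since $\Psi(aL)\le a\Psi(L)$ for $a\ge1$, the two theorems combine as follows.

**Corollary 4.1.** Under the conditions of Theorem 4.2, if $L\ge T\log d$, then
$$c\,\Psi(L)\le Q(\delta)\le C\sqrt{\log d}\ \Psi(L).$$

**Remark 4.2.** The plain variant and the deterministic method evaluate $f$ only within distance $\sqrt{\epsilon/\rho}$ of the current point, and they reuse no derivatives. For small $\epsilon$ they can be run on the pullbacks, under the local Lipschitz assumptions of He et al. The first and third terms of Theorem 4.3 then bound the cost of finding an $\epsilon$-SOSP of a pullback. We claim the middle term only on $\mathbb R^d$.

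**Why does the exponent $2/3$ appear?** After $\tau$ moves, an old Hessian leaves an effective condition number $\tau$. Refreshing it at that interval costs $d^2T/\tau$ queries, and the tests cost about $d\sqrt\tau L$. Balancing the two gives the middle term of $\Psi$. The hard function mirrors this balance. It has $T/\tau$ saddles with independent Hessians. Each absorbs $\Omega(d^2)$ queries with probability $\exp(-\mathcal O(d/\sqrt\tau))$.

### 4.3 Hiding a negative eigenvalue

Both lower bounds rest on a statement about matrices. A *linear measurement* of $A$ is a number $\langle M,A\rangle$, such as $y^\top Ay$.

**Theorem 4.4.** There are absolute constants $c_0,C_0$ with the following property. Let $B,b,s$ be positive integers, $D=Bb$, and $C_0\log(2D)\le s\le b$. There is a distribution on symmetric $D\times D$ matrices satisfying
$$-C_0\le\lambda_{\min}(A)\le-1,\qquad\|A\|\le C_0b^2/s^2,$$
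such that, for every deterministic algorithm making at most $c_0Db$ adaptive linear measurements, with probability at least $e^{-C_0s}$ all answers agree with those of some positive definite matrix.

For $m\asymp Db$ measurements and condition number $\tau=b^2/s^2$, the exponent is $s\asymp m/(D\sqrt\tau)$. The Lanczos method attains this order with $m/D$ matrix–vector products. Thus arbitrary scalar measurements cannot improve the order of its failure exponent in this range.

## 5 Conclusions

In high dimension, we determined the cost of probability one up to constants. We also determined the cost of failure probability $\delta\le d^{-T}$ up to a factor $\mathcal O(\sqrt{\log d})$. We do not know whether that factor is necessary, or whether the lower bounds hold in much smaller dimension. Our algorithm uses very small finite-difference steps, and we make no claim about its tolerance to noise.

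## A Further Related Work

**Upper bounds.** The Euclidean rate $\tilde{\mathcal O}(d\epsilon^{-7/4})$ is due to Zhang and Gu (2023). The bound $\mathcal O(d^2\epsilon^{-3/2})$ is not new: it comes from cubic regularization (Nesterov and Polyak, 2006) with finite differences (see Cartis et al., 2012). Hessian reuse was developed by Doikov et al. (2023), Doikov and Grapiglia (2023), and Adil et al. (2025). Our lazy variant uses their idea. The analysis of a random start goes back to Kuczyński and Woźniakowski (1992).

**Lower bounds for stationary points.** The closest result we know is that of Dragomir et al. (2026): a deterministic method can need $\Omega(d)$ calls to a stronger oracle to leave one saddle. For first-order stationarity, Zhou (2026) and Zhang et al. (2026) prove $\Omega(\epsilon^{-7/4})$ gradient lower bounds. Xia and Yuan (2026) prove zeroth-order bounds that are linear in $d$. These results do not give the factor $d^2$ or the dependence on $\delta$. Our hidden orthonormal chain and its soft projection follow Carmon et al. (2020).

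**Matrix queries.** Simchowitz et al. (2018) and Braverman et al. (2020) prove eigenvalue lower bounds for matrix–vector products. We take the use of small Wishart eigenvalues from the latter. Simulating a scalar measurement by a product loses a factor of the dimension, so we need a different argument. Needell et al. (2022) study testing of positive semidefiniteness from scalar measurements at constant confidence.

## B Auxiliary Lemmas

**Lemma B.1.** Let $5\le s\le b$ and $A=GG^\top$, where $G$ is a $b\times(b+2s+1)$ standard Gaussian matrix. Thus $A$ has density proportional to $\det(A)^se^{-\operatorname{tr}A/2}$ on the positive definite cone. Then:

(a) $\mathbb E\|A\|^2\le Cb^2$ and $\mathbb E(\operatorname{tr}A^{-1})^4\le C(b/s)^4$.

(b) With probability at least $1-Ce^{-s}$, we have $\|A\|\le Cb$, $\operatorname{tr}A^{-1}\le Cb/s$ and $\|A^{-1}\|\le Cb/s^2$.

(c) $\mathbb E(\operatorname{tr}(A+\lambda I)^{-1})^2\le b/\lambda$ for every $\lambda>0$.

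*Proof.* Put $p=2s+1$. For $t\ge1$, Halko et al. (2011, Proposition 10.4) give
$$\Pr\big(\|G^\dagger\|_F\ge t\sqrt{12b/p}\big)\le4t^{-p},\qquad\Pr\Big(\|G^\dagger\|\ge\frac{te\sqrt{b+p}}{p+1}\Big)\le t^{-p-1}.$$
Also $\Pr(\|G\|\ge\sqrt b+\sqrt{b+p}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). These bounds imply (a) and (b).

For (c), let $R=(A+\lambda I)^{-1}$. Gaussian integration by parts in each column of $G$ gives
$$\mathbb E\operatorname{tr}(AR)=\mathbb E\big[(b+p)\operatorname{tr}R-\operatorname{tr}R\operatorname{tr}(AR)-\operatorname{tr}(AR^2)\big].$$
Using $\operatorname{tr}(AR)=b-\lambda\operatorname{tr}R$ and $\operatorname{tr}(AR^2)\le\operatorname{tr}R$, we get $b\ge\lambda\,\mathbb E(\operatorname{tr}R)^2$. ∎

**Lemma B.2.** Let a deterministic algorithm measure an element $A$ of a Euclidean space $V$ against adaptively chosen orthonormal elements $M_1,\dots,M_m$. Let $\mathcal N$ be their orthogonal complement and $\Pi$ the projection onto it. Both depend on the answers.

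(a) The inputs with the same answers as $A$ form the affine space $A+\mathcal N$.

(b) If $A$ has density $p$, its conditional law given the answers has density proportional to $p$ on that space.

(c) For fixed $X\in V$, the map $A\mapsto A-\Pi X$ is a bijection of $V$ that preserves Lebesgue measure.

*Proof.* Part (a) follows by induction on the measurements. Apply Fubini's theorem one measurement at a time. It shows that Lebesgue measure on $V$ is the integral, over answers in $\mathbb R^m$, of the Lebesgue measures on these affine spaces. This gives (b). The map in (c) translates each affine space within itself. ∎

**Lemma B.3.** If $v$ is a centered Gaussian vector with $\mathbb E\|v\|^2=X>0$, then $\Pr(\|v\|^2\le\theta X)\le\sqrt{e\theta}$.

*Proof.* Apply Markov's inequality with $\mathbb Ee^{-u\|v\|^2}\le(1+2uX)^{-1/2}$ and $u=1/(2\theta X)$. ∎

## C Proof of Theorem 4.4

Let $V$ be the space of symmetric block diagonal matrices with $B$ blocks of size $b$. Write $X_i$ for block $i$ of $X$, and identify objects in one block with their extensions by zero. Define
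$$\bar p(X)=Z^{-1}|\det X|^se^{-\operatorname{tr}X/2},\qquad X\in V.$$
The constant $Z$ makes the restriction $p$ of $\bar p$ to positive definite matrices a probability density. Under $p$, the blocks are independent and obey Lemma B.1.

Fix an algorithm. We may assume that it first measures the $B$ block traces, and that its measurements $M_1,\dots,M_m$ are orthonormal in $V$. For large $C_0$ we still have $m\le2c_0Db$. In the notation of Lemma B.2, $\Pi I_i=0$ for each block identity $I_i$.

In Sections C.1 and C.2, $A$ has law $p$. Expectations include an independent uniform block index $i$.

### C.1 Small eigendirections remain partly unmeasured

Define the operator $\mathcal JX=A^{-1}XA^{-1}$ on $V$.

**Lemma C.1.** If $c_0$ is small enough, then
$$\omega:=\frac{s^2}{Bb^2}\,\mathbb E\operatorname{tr}(\Pi\mathcal J)\ge c_1.$$

*Proof.* Given $A$, draw independent vectors $v_i,w_i\sim N(0,(s/b)A_i^{-1})$ in every block. Put $Z_i=(v_iw_i^\top+w_iv_i^\top)/2$. Summing over an orthonormal basis of $\mathcal N$ gives
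$$\mathbb E\|\Pi Z_i\|_F^2=\omega.$$
We show that if $\omega$ were small, revealing $v_i$ would nearly confine $w_i$ to a small subspace. An integration by parts then rules this out.

*Step 1: the subspace.* Let $\eta\in(0,1)$ be a constant chosen below, and take $c_0\le\eta/512$. The matrix $\Sigma=\sum_aM_a^2$ has trace $m$. Let $S_i^0$ be the span of the eigenvectors of $\Sigma_i$ with eigenvalue above $\eta b/16$. Then $\sum_i\dim S_i^0\le D/16$.

Let $v_i^\perp$ be the component of $v_i$ orthogonal to $S_i^0$. Let $e_i$ be its unit direction, or zero if it vanishes. The map
$$F_i:\mathbb R^m\to\mathbb R^b,\qquad F_iz=\sum_az_a(M_a)_ie_i,$$
satisfies $\|F_i\|_F^2=e_i^\top\Sigma_ie_i\le\eta b/16$. Hence at most $b/16$ of its singular values exceed $\sqrt\eta$.

Let $S_i$ be spanned by the corresponding left singular vectors, $S_i^0$, and $v_i$. Let $P_i$ be the projection onto $S_i^\perp$. These objects depend only on the answers and on $v_i$. Since $b\ge16$, we have $\sum_i\dim S_i\le3D/16$.

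Write $Z_i=\Pi Z_i+\sum_az_aM_a$, where $\|z\|\le\|v_i\|\|w_i\|$. Multiply block $i$ by $P_i$ on the left and $e_i$ on the right:
$$\tfrac12\|v_i^\perp\|P_iw_i=P_i(\Pi Z_i)_ie_i+P_iF_iz.$$
Therefore
$$\|v_i^\perp\|^2\|P_iw_i\|^2\le8\|\Pi Z_i\|_F^2+8\eta\|v_i\|^2\|w_i\|^2.$$
Put $Y_i=(s/b)\operatorname{tr}(P_iA_i^{-1})$. Taking expectations gives $\mathbb E[\|v_i^\perp\|^2Y_i]\le8\omega+C\eta$.

Let $\bar Y_i=\mathbb E[\|v_i^\perp\|^2\mid A,i]$. Then $Y_i\le\bar Y_i$ and $\mathbb E\bar Y_i^2\le C$. Split according to whether $\|v_i^\perp\|^2>\theta\bar Y_i$, and use Lemma B.3. For every $\theta>0$,
$$\mathbb EY_i^2\le\theta^{-1}(8\omega+C\eta)+C\sqrt\theta.\tag{1}$$

*Step 2: integration by parts.* Let $\mathcal N'=\{X\in\mathcal N:X_iS_i=0\text{ for all }i\}$. Then
$$\dim\mathcal N'\ge Db/2-m-3Db/16\ge Db/4.$$
Condition on the answers, on all the $v_i$, and on the coset $A+\mathcal N'$. By Lemma B.2 and Bayes' rule, $A$ has a density $\varrho$ on this coset proportional to
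$$\det(A)^{s+1/2}e^{-\langle\Theta,A\rangle}\mathbf 1_{A\succ0},\qquad\Theta=\frac12I+\frac b{2s}\sum_iv_iv_i^\top.$$
This density is $C^1$ and decays exponentially.

Let $\tilde A$ be a conditionally independent copy of $A$. Its marginal law is $p$. The divergence of $A\mapsto(\tilde A-A)\varrho(A)$ integrates to zero over the coset. The term $\langle\Theta,\tilde A-A\rangle$ has conditional mean zero. Thus
$$(s+\tfrac12)\,\mathbb E\langle A^{-1},\tilde A-A\rangle=\mathbb E\dim\mathcal N'\ge Bb^2/4.$$
Since $\tilde A-A\in\mathcal N'$, we have
$$\tilde A_i-A_i=P_i(\tilde A_i-A_i)P_i\preceq\|\tilde A_i\|P_i.$$
It follows that
$$b^2/4\le2b\,\mathbb E[\|\tilde A_i\|Y_i]\le Cb^2(\mathbb EY_i^2)^{1/2}.$$
So $\mathbb EY_i^2\ge c$, with $c$ independent of $\eta$. In (1), choose $\theta$ small and then $\eta$ small. This gives $\omega\ge c_1$. ∎

### C.2 A perturbation that preserves every answer

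Put $\gamma=s^2/b$. For an absolute constant $K\ge1$, let $\mathcal G$ be the set of invertible $X\in V$ that have between $1$ and $K$ negative eigenvalues and satisfy
$$\|X\|\le Kb,\quad X\succeq-K\gamma I,\quad\|X^{-1}\|\le K/\gamma,\quad\operatorname{tr}|X_i|^{-1}\le Kb/s\ \text{ for all }i.$$

**Lemma C.2.** For a suitable $K$, there is a random $X\in V$, independent of $A$, such that with probability at least $c$ the matrix $A'=A-\Pi X$ satisfies
$$A'\in\mathcal G,\qquad\bar p(A')\ge e^{-Cs}p(A).$$

*Proof.* Let $a$ be a standard Gaussian vector in the random block $i$. The matrix $aa^\top-I_i$ has mean zero given $i$, and it has covariance $(2/B)\mathrm{Id}$ on $V$. Hence, given $A$, the matrix
$$E=(s/b)\,\Pi(aa^\top)$$
has mean zero and covariance $2s^2\Pi/(Bb^2)$.

Set $W_\lambda=(A+\lambda I)^{-1/2}E(A+\lambda I)^{-1/2}$ and $W=W_0$. For $R\succeq0$, the operator $X\mapsto RXR$ on symmetric matrices has trace at most $(\operatorname{tr}R)^2$. Also $\operatorname{tr}W=\langle A^{-1},E\rangle$. Lemma B.1 therefore gives
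$$\mathbb E\|W\|_F^2\le C,\qquad\mathbb E(\operatorname{tr}W)^2\le C,\qquad\mathbb E\|W_\lambda\|_F^2\le2\gamma/\lambda.\tag{2}$$

Let $\xi=(s/b)^{1/2}A^{-1/2}a$. Then $\mathbb E\|\xi\|^8\le C$ and
$$\mathbb E\,\xi^\top W\xi=(s/b)^2\,\mathbb E\langle\mathcal J(aa^\top),\Pi(aa^\top)\rangle=2\omega\ge2c_1.$$
By Hölder's inequality, $2c_1\le Ct+C\Pr(\lambda_{\max}(W)>t)^{1/4}$ for every $t>0$. Hence $\Pr(\lambda_{\max}(W)>c_2)\ge c_2$ for some absolute $c_2>0$.

Draw $h$ uniformly from $[2/c_2,4/c_2]$ and put $X=h(s/b)aa^\top$. Then
$$A'=A^{1/2}(I-hW)A^{1/2}.$$
For a large absolute constant $K_1$, the following hold together with probability at least $c_2/2$:

1. $\lambda_{\max}(hW)\ge2$.
2. $\|hW\|_F\le K_1$, $|\operatorname{tr}(hW)|\le K_1$, and $\|hW_{K_1\gamma}\|_F\le1$.
3. No eigenvalue of $hW$ is within $1/K_1$ of $1$.
4. The bounds of Lemma B.1(b) hold in every block.

Item 2 follows from (2) and Markov's inequality. Only eigenvalues of $W$ above $c_2/8$ can violate item 3. Their expected number is bounded, and each does so with probability at most $8/K_1$ over $h$. Item 4 follows from $s\ge C_0\log(2D)$.

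Suppose that all four items hold. By Sylvester's law of inertia, $A'$ has between $1$ and $K_1^2$ negative eigenvalues. Item 2 gives $A'+K_1\gamma I\succeq0$ and $\|A'\|\le(1+K_1)\|A\|$. Item 3 gives
$$\|A'^{-1}\|\le K_1\|A^{-1}\|,\qquad\operatorname{tr}|A_i'|^{-1}\le K_1\operatorname{tr}A_i^{-1}.$$
Thus $A'\in\mathcal G$ for a suitable $K$.

For eigenvalues $\mu$ of $hW$ with $|\mu|\le1/2$, use $\log(1-\mu)\ge-\mu-\mu^2$. There are at most $4K_1^2$ other eigenvalues, and each has $|\mu|\le K_1$ and $|1-\mu|\ge1/K_1$. Together with item 2, this gives $|\det(I-hW)|\ge c$. Since $\operatorname{tr}A'=\operatorname{tr}A$, the density bound follows. ∎

### C.3 The hard distribution

**Lemma C.3.** $\int_{\mathcal G}\bar p\le e^{Cs}$.

*Proof.* Let $\theta=1/(2K^2)$. For $X\in\mathcal G$, define $\Gamma(X)$ by keeping the eigenvectors and replacing each negative eigenvalue $-x$ by $\theta x$. The new eigenvalues are at most $\gamma/(2K)$, while the unchanged ones are at least $\gamma/K$. So $\Gamma$ maps $\mathcal G$ injectively into the positive definite cone. Since $\gamma\le s$,
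$$p(\Gamma(X))\ge\theta^{Ks}e^{-K^2\gamma}\bar p(X)\ge e^{-Cs}\bar p(X).$$

In an eigenbasis, the derivative of a matrix function multiplies each entry by a divided difference. The Jacobian of $\Gamma$ is therefore a product over pairs of eigenvalues in the same block. A positive pair contributes $1$, and a negative pair contributes $\theta$ in absolute value. A mixed pair $(\lambda,-x)$ contributes
$$\frac{\lambda-\theta x}{\lambda+x}\ge e^{-3x/\lambda}.$$
The product is at least $\theta^{K^2}\exp(-3K^3\gamma b/s)\ge e^{-Cs}$. Change variables and use $\int p=1$. ∎

*Proof of Theorem 4.4.* Let $q$ be the probability density proportional to $\bar p\,\mathbf 1_{\mathcal G}$. It does not depend on the algorithm. By Lemma C.3, $q\ge e^{-Cs}\bar p$ on $\mathcal G$.

Fix a value of $X$ for which the event of Lemma C.2 has $p$-probability at least $c$. By Lemma B.2, the map $A\mapsto A'$ preserves Lebesgue measure and all answers. The image of the event therefore has $q$-probability at least $ce^{-Cs}$. Every matrix in this image gives the same answers as a positive definite matrix.

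Finally, multiply the matrices by $K/\gamma$. Their smallest eigenvalue then lies in $[-K^2,-1]$, and their norm is at most $K^2b^2/s^2$. ∎

## D Proofs of the Lower Bounds

### D.1 A chain of saddles

Fix $n\ge1$ and $\tau=b^2/s^2\ge1$. Let $A_1,\dots,A_n$ satisfy the spectral bounds of Theorem 4.4, and let $u_1,\dots,u_n\in\mathbb R^{d-D}$ be orthonormal. The variable is $x=(y,z)\in\mathbb R^D\times\mathbb R^{d-D}$. The construction hides $u_k$ until a query finds negative curvature of $A_k$.

Fix smooth scalar functions as follows.

- $h(0)=0$, and $h'$ is nondecreasing, equals $r$ on $[0,C_0+1]$, and is constant on $[C_0+2,\infty)$.
- $G$ equals $1$ on $(-\infty,-1/288]$ and $0$ on $[0,\infty)$.
- $\nu$ is nonincreasing, $\nu(0)=1$, and $\nu=0$ on $[1,\infty)$.
- $\psi(t)=1$ for $|t|\le3$, and $\psi(t)=0$ for $|t|\ge4$.
- $\beta(t)=1$ for $3\le|t|\le4$, and $\beta(t)=0$ unless $2<|t|<5$.
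- $\phi(t)=t$ on $[-2,2]$, and $\phi$ has compact support.
- $\Lambda(0)=0$ and $0\le\Lambda'\le1$. Moreover $\Lambda'=1$ for $2\le|t|\le5\tau$, and $\Lambda'=0$ for $|t|\le1$ or $|t|\ge6\tau$.

Only $\Lambda$ depends on $\tau$, and we take $|\Lambda''|,|\Lambda'''|\le C$.

Let $\pi_1$ be a smooth radial map that is the identity on the unit ball. Its radial profile has slope in $[0,1]$ and is constant beyond radius $2$. Put $\pi_R(x)=R\pi_1(x/R)$. Then $\pi_R$ is $1$-Lipschitz, $\|\pi_R\|\le2R$, and its derivative of order $j\le3$ is bounded by $CR^{1-j}$.

Define the saddles and their gates by
$$\varphi(y)=\tfrac\tau2h(\|y\|^2/\tau),\qquad Y_k(y)=\tfrac12y^\top A_ky+\varphi(y),\qquad g_k(y)=G(Y_k(y)/\tau).$$
Note that $g_k(y)=0$ whenever $y^\top A_ky\ge0$.

For $t\in\mathbb R^n$, set $S_0=0$ and
$$S_k=\sum_{i\le k}\psi(t_i/\tau)^2,\qquad w_k=\nu(S_{k-1})-\nu(S_k),\qquad\sigma=1-\nu\Big(\sum_i\beta(t_i/\tau)^2\Big),$$
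$$H(t)=\sum_kw_kA_k+(C_0+1)\sigma I.$$
The weights $w_k$ are nonnegative and sum to at most $1$, so $H\succeq-C_0I$. If some $|t_i|$ lies in $[3\tau,4\tau]$, then $\sigma=1$ and $H\succeq I$. Otherwise the weights are locally constant.

With $\bar y=\pi_{(C_0+1)\tau}(y)$, define
$$F(y,t)=\varphi(y)+\tfrac12\bar y^\top H(t)\bar y-a\sum_kw_kg_k(y)\phi(t_k)-K\sum_k\Lambda(t_k),$$
$$f(y,z)=F(y,t)+\frac a{10\tau}\|z\|^2,\qquad t_k=\langle u_k,\pi_R(z)\rangle,\qquad R=\frac{10K\tau\sqrt n}a.$$
The absolute constants $a\le1\le K$ are chosen in Lemma D.2.

**Lemma D.1.** We have $\|\nabla^2f\|\le C\tau$, $\|\nabla^3f\|\le C$ and $f(0)-\inf f\le Cn\tau$.

*Proof.* It suffices to bound derivatives $\partial^j$, for $j\le3$, along unit directions.

*Weights.* Write $\psi_k=\psi(t_k/\tau)$. Along a unit direction $e\in\mathbb R^n$,
$$|\partial^j\psi_k^2|\le C\tau^{-j}(\psi_k^2+e_k^2).$$
Also
$$w_k=-\psi_k^2\int_0^1\nu'(S_{k-1}+v\psi_k^2)\,dv.$$
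Only indices with $S_{k-1}\le1$ contribute. For these, $S_k\le2$, so the $j$th derivative of the integral is at most $C\tau^{-j}$. Summing gives $\sum_k|\partial^jw_k|\le C\tau^{-j}$. The same estimate for $\beta$ gives $|\partial^j\sigma|\le C\tau^{-j}$. Hence $\|\partial^jH\|\le C\tau^{1-j}$, and the $j$th derivative of $\bar y^\top H\bar y$ is at most $C\tau^{3-j}$.

*Gates.* Where $Y_k\le0$, we have $\|y\|^2\le C\tau$ and $y^\top A_ky\le0$. Thus
$$\|(A_k+C_0I)y\|^2\le C\tau\,y^\top(A_k+C_0I)y\le C\tau^2.$$
The first three derivatives of $Y_k/\tau$ are therefore bounded there. So those of $g_k$ are bounded everywhere, and the same holds for $\sum_kw_kg_k\phi(t_k)$.

*Remaining terms.* The second and third derivatives of $\varphi$ and $\sum_k\Lambda(t_k)$ are bounded. Altogether,
$$\|\nabla_tF\|\le C(\tau^2+\sqrt n),\qquad\|\nabla^2F\|\le C\tau,\qquad\|\nabla^3F\|\le C.$$
Since $R\ge\tau\sqrt n$, the chain rule gives the derivative bounds for $f$.

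Finally, $f(0)=0$, $\varphi(y)-C_0\|y\|^2/2\ge-C\tau$, and $|\Lambda|\le6\tau$. These give the bound on the gap. ∎

**Lemma D.2.** For suitable $a$ and $K$, no point with $|t_n|\le1$ satisfies both $\|\nabla f\|\le a/2$ and $\nabla^2f\succeq-I/4$.

*Proof.* Suppose there is such a point, and put $r=\|y\|^2/\tau$. The gate term has derivatives of size at most $Ca$. For small $a$, the $y$-gradient of $\varphi+\frac12\bar y^\top H\bar y$ therefore has norm at most $1/60$. Its inner product with $y$ is at least $(h'(r)-C_0)\|y\|^2$. Hence $r<C_0+1$ and $\bar y=y$.

We next bound the $t$-gradient of $\frac12y^\top Hy$. If some $|t_i|\in[3\tau,4\tau]$, then $H\succeq I$ forces $\|y\|\le1$, so this gradient is bounded. Otherwise only $\sigma$ varies, and the gradient is at most $C\|y\|^2/\tau\le C$. Thus
$$\big\|\nabla_tF+K(\Lambda'(t_i))_i\big\|\le C_2,$$
with $C_2$ independent of $a$ and $K$. Take $K=C_2+2$.

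If $\|z\|\ge R$, then $\|\nabla_zf\|\ge2K\sqrt n-K\sqrt n-C_2\ge2$, a contradiction. So $\|z\|<R$, and
$$\langle u_i,\nabla_zf\rangle=\partial_{t_i}F+\frac{at_i}{5\tau}.\tag{3}$$
If $2\le|t_i|\le5\tau$ for some $i$, then (3) is at most $-1$, again a contradiction.

Thus every $i$ has $|t_i|<2$ or $|t_i|>5\tau$. Let $k$ be the first index with $|t_k|<2$. Near the point, $\sigma=0$ and $w_k=1$, so
$$F=Y_k(y)-ag_k(y)t_k-K\sum_i\Lambda(t_i).$$
For small $a$ it follows that $\nabla^2Y_k\succeq-I/2$. Since $\nabla^2Y_k\preceq A_k+3rI$, we get $r\ge1/6$. Using $\|\nabla Y_k\|\le1/60$,
$$Y_k=\tfrac12\langle\nabla Y_k,y\rangle-\tfrac14\tau r^2\le-\tfrac18\tau r^2\le-\tau/288.$$
So $g_k(y)=1$. Then (3) with $i=k$ is at most $-a+2a/5<-a/2$, a final contradiction. ∎

### D.2 Delaying the algorithm at every saddle

**Lemma D.3.** There is an absolute constant $C_1$ with the following property. Suppose that positive integers $n,b,s$ and $\tau=b^2/s^2$ satisfy
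$$C_1\log d\le s\le b\le d/2,\quad C_1\tau\le\kappa,\quad C_1n\tau\le T,\quad C_1n\tau^2\log d\le d,\quad C_1ns\le L.$$
Then $Q(\delta)\ge c\,ndb$. The case $\delta=0$, $L=\infty$ is included.

*Proof.* Let $C_3$ be the constant of Lemma D.1. Consider $(\rho\ell^3/C_3)f(x/\ell)$ with $\ell=C_4\sqrt{\epsilon/\rho}$. For large $C_4$, its $\epsilon$-SOSPs correspond to points that satisfy both inequalities of Lemma D.2. For large $C_1$, it satisfies Assumption 2.1. So we may work with $f$.

Take $D=b\lfloor d/(2b)\rfloor\in[d/4,d/2]$ and $m=\lfloor c_0Db\rfloor$. Draw the $A_k$ independently from Theorem 4.4. Draw $u_k$ uniformly among the unit vectors orthogonal to $u_1,\dots,u_{k-1}$.

Consider an algorithm with $nm-1$ queries, and fix its seed. Count its output as one more query, and split the queries into $n$ consecutive groups of $m$. In an *ideal run*, queries in group $k$ are answered with $t_k,\dots,t_n$ replaced by zero. Then $w_i=0$ for $i>k$, and $\phi(t_k)=0$. Given $(A_i,u_i)_{i<k}$, an ideal answer therefore depends only on the query and on $y^\top A_ky$.

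Let $\mathcal E_k$ be the event that, in the ideal run:

- every query in group $k$ has $y^\top A_ky\ge0$;
- every query in groups $1,\dots,k$ has $|\langle u_k,\pi_R(z)\rangle|\le1$.

Condition on $(A_i,u_i)_{i<k}$, which determine $\mathcal E_1,\dots,\mathcal E_{k-1}$. By Theorem 4.4, the first condition has probability at least $e^{-C_0s}$. Given also $A_k$, the queries in the second condition are fixed. The vector $u_k$ is uniform on the unit sphere of a space of dimension at least $d/4$. So the second condition fails with probability at most
$$2nm\exp\big(-d/(32R^2)\big)\le1/2,$$
because $nm\le d^3$ and $R^2=\mathcal O(n\tau^2)$. Hence
$$\Pr\Big(\bigcap_k\mathcal E_k\Big)\ge(e^{-C_0s}/2)^n>\delta.$$

On this event, a query in group $k$ has $g_k(y)=0$ and $|t_i|\le1$ for all $i\ge k$. Its true and ideal answers agree. By induction the two runs coincide. The output has $|t_n|\le1$, so it fails by Lemma D.2. Averaging over the seed gives a fixed function on which the failure probability exceeds $\delta$. ∎

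### D.3 Proofs of Theorems 4.1 and 4.2

*Theorem 4.1.* Apply Lemma D.3 with $s=b=\lfloor d/2\rfloor$ and $n=\lfloor\min\{T,d/\log d\}/C_1\rfloor$. The upper bound is proved in Section E.1. ∎

*Theorem 4.2.* Put $\tau_0=\max\{1,(dT/L)^{2/3}\}$, and choose
$$\sqrt\tau=\Big\lfloor\sqrt{\min\{\kappa/C_1,\tau_0\}}\Big\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac L{C_1},\frac d{2\sqrt\tau}\Big\}\Big\rfloor,$$
$$b=s\sqrt\tau,\qquad n=\Big\lfloor\min\Big\{\frac L{C_1s},\frac T{C_1\tau}\Big\}\Big\rfloor.$$
The hypotheses give $s\ge C_1\log d$, $n\ge1$ and $n\tau^2\le\kappa T$. So Lemma D.3 applies. Since $T\ge\tau$, we have $ns\ge c\min\{L,dT/\tau^{3/2}\}$. Therefore
$$Q(\delta)\ge c\min\{d\sqrt\tau L,\ d^2T/\tau\}.$$
Both terms are at least $c\Psi(L)$, because $c\min\{\kappa,\tau_0\}\le\tau\le\tau_0$. ∎

## E Proofs of the Upper Bounds

We use the normalization of Section 3.

### E.1 Function value decrease

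**Lemma E.1.** (a) If $u\ne0$ and $u^\top Hu\le-\|u\|^2$, moving along $u$ decreases $f$ by at least $1/3$.

(b) Suppose that $\|(H+2I)u+g\|\le1/12$. If $\|u\|>1$, moving along $u$ decreases $f$ by at least $1/3$. If $\|u\|\le1$ and $H\succeq-3I$, then $x+u$ is an $\epsilon$-SOSP.

*Proof.* In (a), one of the two signs gives a change of at most $-1/2+1/6$.

In (b), first let $\|u\|>1$, $e=u/\|u\|$ and $\lambda=e^\top(H+2I)e$. If $\lambda\le1$, use (a). Otherwise $\langle g,e\rangle\le-\lambda+1/12$, so
$$f(x+e)-f(x)\le-\lambda+\tfrac1{12}+\tfrac12(\lambda-2)+\tfrac16\le-1.$$
If $\|u\|\le1$ and $H\succeq-3I$, then $\|\nabla f(x+u)\|\le1/12+2+1/2$ and $\nabla^2f(x+u)\succeq-4I$. ∎

This gives the deterministic method. At each iterate, estimate $g$ and $H$ accurately. If the estimate of $H$ has an eigenvalue at most $-3/2$, move along its eigenvector. Otherwise solve the system in (b), and either move or output $x+u$. There are at most $3T$ moves, so $Q(0)=\mathcal O(d^2T)$.

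### E.2 The filter

**Lemma E.2.** Suppose that $\bar H\succ-2\tau I$, $\theta\in[2,3]$ and $\|w\|\le1$.

(a) If $\|r\|\ge\zeta$, then $v=P^{-1/2}r$ satisfies $v^\top Hv\le(-\theta+\eta/2)\|v\|^2$.

(b) If $\lambda_{\min}(H)\le-\theta$ and $w$ is a uniform unit vector, then $\Pr(\|r\|\le3\zeta)\le e^{-\chi}/16$.

*Proof.* We have $P\succeq2\tau I$ and $H+\theta I\preceq P\preceq H+5\tau I$. In particular, $M\preceq I$.

In (a), the component of $r$ in the eigenspaces of $M$ for $[\alpha,1]$ has norm at most $\zeta\sqrt\alpha\le\sqrt\alpha\|r\|$. Hence $r^\top Mr\le2\alpha\|r\|^2$, which gives
$$v^\top(H+\theta I)v\le2\alpha\big(v^\top(H+\theta I)v+5\tau\|v\|^2\big).$$
Rearrange and use $20\alpha\tau=\eta/2$.

In (b), $M$ has a unit eigenvector $e$ with nonpositive eigenvalue. Since $r_k\ge1$ on $(-\infty,0]$, we get $\|r\|\ge|\langle e,w\rangle|$. The probability is therefore at most $3\zeta\sqrt d\le e^{-\chi}/16$. ∎

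The filter is a linear recursion of known length with bounded coefficients. We can thus fix the finite-difference steps in advance so that its outputs have any prescribed accuracy. We choose them so that $r$ has error at most $\zeta$ and every accepted direction has curvature at most $-\theta+\eta$. We also require that the residual of $u$ changes by at most $1/24$.

### E.3 Proof of Theorem 4.3

*Number of moves.* A unit step against the gradient shows that $\|g\|\le T+\kappa/2\le2T$. So the input to the filter in Line 2 has norm at most $1$. Its exact outputs satisfy
$$(H+2I)u+g=-TP^{1/2}r.$$
If the norm test in Line 2 does not trigger, this residual is at most $3\zeta T\sqrt{6\kappa}\le1/24$. By Lemmas E.1 and E.2, every move decreases $f$ by at least $1/3$. So there are at most $3T$ moves. The output is correct unless the final iterate has $\lambda_{\min}(H)<-3$.

*Failure probability.* Call a test with threshold $\theta$ a *miss* if $\lambda_{\min}(H)\le-\theta$ but the test causes no move. Given the past, each test is a miss with probability at most $e^{-\chi}/16$.

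Suppose that the $n$th test at a point causes a move, and let $j=\lfloor\log_2n\rfloor$. The accepted direction shows that
$$\lambda_{\min}(H)\le-2-\eta(j-1).$$
So the first $2^j-1\ge(n-1)/2$ tests at that point were misses.

If the output is wrong, every test at the final iterate was also a miss. The total number of misses is then at least $(N-3T)/2\ge N/4$. This has probability at most
$$2^N(e^{-\chi}/16)^{N/4}=e^{-\chi N/4}\le\delta.$$

*Query count.* Put $L'=\sqrt\chi(L+T\chi)$ and $\tau_*=(dT/L')^{2/3}$. If $\tau_*<4$, the deterministic method costs $\mathcal O(d^2T)=\mathcal O(\Psi(L'))$.

Otherwise $L\le dT$, so $1/\eta=\mathcal O(\chi)$. The bound $|r_k|\le2e^{-2k\sqrt\alpha}$ on $[\alpha,1]$ gives $k=\mathcal O(\chi\sqrt{\tau\chi})$. There are at most $N+3T+1$ filter calls, each using $\mathcal O(dk)$ values. Their total cost is $\mathcal O(d\sqrt\tau L')$. The lazy variant adds $\mathcal O(d^2T/\tau)$ values.

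If $\tau_*\ge\kappa$, use the plain variant. Otherwise use the lazy variant with $\tau=\tau_*$. In both cases the cost is $\mathcal O(\Psi(L'))$. ∎
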